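\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dtau}{\mathbb{D}_{\tau_n}}
\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
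\numberwithin{equation}{section}

\title{Solving the Exact General Joint Block Diagonalization Problem for Arbitrary Matrix Sets via Eigenvectors of a Perturbed Pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact general joint block diagonalization (GJBD) problem. Given real or complex $n$-by-$n$ matrices $A_0,\dots,A_p$, it asks for a nonsingular $W$ over the same field that splits all the matrices $W^{\HH}A_iW$ into the largest possible number of diagonal blocks. Cai, Cheng and Shi showed that $W$ can be read off from the eigenvectors of $P(\lambda)=\sum_i\lambda^iA_i$, provided that $n$ linearly independent eigenvectors belong to eigenvalues of geometric multiplicity one. We remove this hypothesis. Let $g$ be the largest dimension of $\ker P(\lambda)$, with $\lambda=\infty$ included. In the eigenvector basis of a rank-$\mathcal O(g)$ perturbation of a random pencil, the block projectors of every solution are shown to be diagonal plus Cauchy-like. This leads to a randomized method that solves every instance, with probability one, in $\mathcal O(pn^3+pgn^{\omega}+(ng)^{\omega})$ operations, where $\omega$ is an exponent of matrix multiplication. Arithmetic is exact, and a Schur decomposition is charged at cubic cost. The polynomial may be defective or singular, and the solution need not be unique. The cost is $\mathcal O(pn^3)$ for bounded $g$ and, with fast matrix multiplication, for all $g\le n^{1/4}$. We also show that a cubic method for all $g$ would give a cubic solver for nonsingular Sylvester equations with any fixed number of terms.

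\vskip2mm
\noindent{\bf Key words.} general joint block diagonalization, matrix polynomial, low rank perturbation, Cauchy-like matrix.

\vskip2mm
\noindent{\bf MSC.} 15A21, 15A22, 15A69, 65F15.
\end{abstract}

\section{Introduction}\label{sec:intro}

Joint block diagonalization is used in independent subspace analysis \cite{cardoso}, where the blocks correspond to groups of dependent signals, and in the symmetry reduction of semidefinite programs \cite{maehara}. Often neither the number of blocks nor their sizes are known beforehand. We begin by stating this version of the problem. Throughout, $\F$ is $\R$ or $\C$, $n\ge2$, $p\ge1$, and $\cA=\{A_i\}_{i=0}^p\subset\F^{n\times n}$.

\begin{definition}
A \emph{partition} of $n$ is a tuple $\tau_n=(n_1,\dots,n_t)$ of positive integers with sum $n$. We write $\dtau$ for the complex block diagonal matrices with these block sizes. A nonsingular $W\in\F^{n\times n}$ is a \emph{diagonalizer} of $\cA$ for $\tau_n$ if $W^{\HH}A_iW\in\dtau$ for all $i$. The $a$th diagonal blocks then form a matrix set $\cA_a$. A matrix set is \emph{indecomposable} if it has no diagonalizer with $t\ge2$.
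\end{definition}

\noindent\textbf{The GJBD problem.}\quad Find a partition $\tau_n$ and a diagonalizer $W$ of $\cA$ for $\tau_n$ such that the number $t$ of blocks is as large as possible.

\medskip

Two algebraic approaches are available. The first works with the real vector space
\begin{equation}\label{eq:N}
\sN(\cA)=\{Z\in\F^{n\times n}\mid Z^{\HH}A_i=A_iZ,\ i=0,\dots,p\}.
\end{equation}
Cai and Liu \cite{cailiu}, extending the orthogonal case \cite{maehara}, proved for real matrices that almost every element of $\sN(\cA)$ yields a solution when the solution is unique up to the trivial transformations. The identification theorem of Cai and Li \cite{caili} also assumes uniqueness. Fang, Huang and Huang \cite{fang} do not assume it, but they find idempotents in $\sN(\cA)$ by solving nonlinear equations and leave the complexity open. Over finite fields, Wilson \cite{wilson1,wilson2} developed the Jordan algebra structure of this space and polynomial-time decomposition algorithms based on it.

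The drawback of this approach is that \eqref{eq:N} has $n^2$ unknowns. Solving it takes $\mathcal O(pn^6)$ operations by elimination, $\mathcal O(pn^{2\omega})$ with fast matrix multiplication, or $\mathcal O(pn^5)$ by conjugate gradients in exact arithmetic. Faster solvers for systems of this type are known in special situations. Brooksbank and Wilson \cite{bw} treat pairs of forms through a Frobenius normal form. Liu \cite{liu} treats the related derivation equations under a regularity condition, and a fast solver for generic simultaneous Sylvester systems has been announced by Liu, Maglione and Wilson.

The second approach uses the matrix polynomial $P_{\cA}(\lambda)=\sum_{i=0}^p\lambda^iA_i$. It was introduced for Hermitian matrices in \cite{csx} and extended by Cai, Cheng and Shi \cite{ccs}. Their main result \cite[Theorem 3.1]{ccs} is the following. Suppose that $X=[x_1,\dots,x_n]$ is nonsingular, $P_{\cA}(\lambda_j)x_j=0$, and $\dim\ker P_{\cA}(\lambda_j)=1$ for all $j$. Then $X\Pi$ solves the complex GJBD problem for some permutation matrix $\Pi$. The resulting method is cubic in $n$, but it has three limitations. First, the multiplicity condition can fail for every polynomial built from the given matrices. Second, there may be fewer than $n$ independent eigenvectors. Third, the hypothesis forces uniqueness, and for real data the construction of a real diagonalizer is left open in \cite{ccs} unless the complex solution is unique and can be taken real.

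This paper removes the three limitations. Our main result, Theorem~\ref{thm:main}, applies to every real or complex matrix set, and the geometric multiplicity enters only through the cost. If $g$ denotes the largest multiplicity, the $n^2$ unknowns of \eqref{eq:N} are replaced by $\mathcal O(ng)$ unknowns, even when the polynomial is defective or singular. Six random solutions of the reduced system then suffice to find the largest number of blocks, whether or not the solution is unique. To our knowledge, the resulting cost bounds are new for $g>1$, and also for $g=1$ when the eigenvectors do not span $\C^n$.

Several ingredients are borrowed. Regularizing a pencil by a random low rank term is the idea of Hochstenbach, Mehl and Plestenjak \cite{hmp}; see also \cite{dmm}. Cauchy-like matrices come from displacement theory \cite{gko}. The sampling of equations in Section~\ref{sec:method} follows Clarkson \cite{clarkson} and Karger, Klein and Tarjan \cite{kkt}. That all decompositions into indecomposable blocks have the same length belongs to the theory of systems of forms \cite{sergeichuk,wilson1}; we include a short proof of the version we need.

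Section~\ref{sec:pre} collects preliminary facts and a motivating example. Section~\ref{sec:main} contains the main results. The method and its cost are described in Section~\ref{sec:method}, examples are given in Section~\ref{sec:eg}, and Section~\ref{sec:conclusion} concludes.

\bigskip

\noindent{\bf Notations.}\qquad
The entrywise product is denoted by $\circ$. The complex span of all $A_i$ and $A_i^{\HH}$ is $\cS$. We abbreviate $\sN(\cA)$ to $\sN$, and write $\sN_{\C}$ for the space \eqref{eq:N} taken with $\F=\C$. The number $\omega\in(2,3]$ is such that matrices of order $n$ can be multiplied in $\mathcal O(n^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.38$ is admissible \cite{cw}. Costs count exact real operations, comparisons, square roots and Gaussian random numbers. As is customary for eigenvalue methods, a real or complex Schur decomposition of order $m$ is taken to be exact and is charged $\mathcal O(m^3)$ operations.

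\section{Preliminary and motivation}\label{sec:pre}

The \emph{block projectors} of a nonsingular $W$ for $\tau_n$ are
\[
\Theta_a=W\diag(0,\dots,0,I_{n_a},0,\dots,0)W^{-1},\qquad a=1,\dots,t.
\]
We call $\cA$ \emph{reduced} if the matrices in $\cS$ have no common null vector. The block sets of a reduced set are reduced. The next lemma is standard; compare \cite{cailiu,fang}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $Z\in\sN_{\C}$, then $Z^{\HH}B=BZ$ for all $B\in\cS$. Real polynomials in an element of $\sN$ belong to $\sN$.
\item[(b)] $W$ is a diagonalizer for $\tau_n$ if and only if all its block projectors belong to $\sN$. In that case the $a$th diagonal block of $W^{-1}ZW$ lies in $\sN(\cA_a)$ for each $Z\in\sN$, and $W\diag(Y_1,\dots,Y_t)W^{-1}\in\sN$ whenever $Y_a\in\sN(\cA_a)$ for all $a$.
\item[(c)] If $\cA$ is reduced, the spectrum of each $Z\in\sN$ is closed under complex conjugation.
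\end{enumerate}
\end{lemma}

\begin{proof}
Taking conjugate transposes in \eqref{eq:N} gives $Z^{\HH}A_i^{\HH}=A_i^{\HH}Z$, and (a) follows. For (b), note that $Z\in\sN(\cA)$ if and only if $W^{-1}ZW\in\sN(W^{\HH}\cA W)$. So we may take $W=I$, and the claims follow by comparing blocks. For (c), let $Zx=\lambda x$ with $x\ne0$. Some $B\in\cS$ has $Bx\ne0$, and $Z^{\HH}Bx=\lambda Bx$. Hence $\bar\lambda$ is an eigenvalue of $Z$.
\end{proof}

Suppose that the spectrum of $Z\in\sN$ is divided into classes, each closed under conjugation. The spectral projectors of the classes are real polynomials in $Z$. By Lemma~\ref{lem:basic} they are the block projectors of a diagonalizer over $\F$. We call this \emph{splitting along $Z$}.

We now define the parameter that governs the cost. For $P(\lambda)=\sum_{i=0}^q\lambda^iB_i$ with $q\ge1$, put $P(\infty)=B_q$ and
\[
\nu(P)=\max_{\lambda\in\C\cup\{\infty\}}\dim\ker P(\lambda).
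\]
Let $g=g(\cA)$ be the least value of $\nu(P)$ over all such polynomials with coefficients in $\cS$. Then $1\le g\le\nu(P_{\cA})\le n$. The minimum is attained by a random pencil.

\begin{lemma}\label{lem:pencil}
For almost every pair $E,F$ of complex linear combinations of the $A_i$ and $A_i^{\HH}$, we have $\nu(F-\lambda E)=g$.
\end{lemma}

\begin{proof}
We may assume $g<n$. Write $B(c)$ for the combination with coefficient vector $c\in\C^{2p+2}$. The set $\Sigma=\{c\mid\dim\ker B(c)>g\}$ is an algebraic cone. Suppose that its codimension is at most one. Then it contains the zero set of a nonconstant homogeneous polynomial $f$. Choose $P(\lambda)=\sum_{i=0}^q\lambda^iB(c_i)$ with $\nu(P)=g$. The binary form $f(\sum_i\lambda^i\mu^{q-i}c_i)$ is zero or has positive degree, so it vanishes at some $(\lambda,\mu)\ne(0,0)$. This gives $\nu(P)>g$, a contradiction.

Thus $\Sigma$ has codimension at least two. For each point $(\alpha:\beta)$ of the projective line, the pairs $(c,c')$ with $\alpha c+\beta c'\in\Sigma$ also have codimension at least two. The union of these sets over the line lies in a proper subvariety, and every pair outside it has $\nu\le g$.
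\end{proof}

To see why multiplicities above one cannot be ignored, let
\begin{equation}\label{eq:iso}
A_i=V^{\HH}\diag(B_i,B_i^{\T})V,\qquad i=0,\dots,p,
\end{equation}
with $V$ nonsingular. Every matrix in $\cS$ has the form $V^{\HH}\diag(B,B^{\T})V$, so its null space has even dimension. The theorem of \cite{ccs} therefore applies to no polynomial with coefficients in $\cS$. On the other hand, $g=2$ as soon as $\sum_i\lambda^iB_i$ has simple eigenvalues and a nonsingular leading coefficient. The results below solve this problem in $\mathcal O(pn^3)$ operations.

\section{Main results}\label{sec:main}

Put $\ell=\log_2(pn)$.

\begin{theorem}\label{thm:main}
There is a randomized method that, with probability one, returns a solution over $\F$ of the exact GJBD problem of any $\cA\subset\F^{n\times n}$. In the model of Section~\ref{sec:intro} its cost is as follows.
\begin{enumerate}
\item[(i)] Given only $\cA$, and without knowing $g$, it uses
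\begin{equation}\label{eq:cost1}
\mathcal O\bigl(pn^3+pgn^{\omega}+(ng)^{\omega}\bigr)
\end{equation}
operations. A variant with ordinary matrix multiplication uses $\mathcal O(pn^3\ell+n^3g^2\ell^2)$ operations in expectation.
\item[(ii)] Suppose that we are also given $n$ linearly independent eigenvectors $x_j$ of a polynomial $P$ with coefficients in $\cS$, together with bases of their eigenspaces $\ker P(\lambda_j)$. If these eigenspaces have dimension at most $h$, then \eqref{eq:cost1} holds with $h$ in place of $g$. The variant then uses $\mathcal O(pn^3\ell+n^2h^3\ell^2)$ operations in expectation.
\end{enumerate}
\end{theorem}

\begin{remark}
The setting of \cite{ccs} is part (ii) with $h=1$, where the cost is $\mathcal O(pn^3)$. The same cost holds in part (i) for bounded $g$ with $\omega=3$, and for all $g\le n^{1/4}$ with $\omega=2.38$. In part (ii), ordinary multiplication gives cubic cost up to logarithmic factors for all $h\le n^{1/3}$. When $g$ is proportional to $n$, the bounds in (i) do not improve the exponent of $n$ for solving \eqref{eq:N} directly.
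\end{remark}

The proof is completed in Section~\ref{sec:method}. It rests on the description of $\sN$ in subsection~\ref{sub:eig} and on the splitting procedure in subsection~\ref{sub:max}. Subsection~\ref{sub:syl} discusses the dependence on $g$.

\subsection{On eigenvectors and diagonalizers}\label{sub:eig}

We first keep the assumption that the eigenvectors span $\C^n$, and allow any multiplicities.

\begin{theorem}\label{thm:eig}
Let $P$ have coefficients in $\cS$, let $P(\lambda_j)x_j=0$ for $j=1,\dots,n$, and let $X=[x_1,\dots,x_n]$ be nonsingular. Let the columns of $K_j$ be a basis of $\ker P(\lambda_j)$. Then every $Z\in\sN_{\C}$ satisfies
\begin{equation}\label{eq:par1}
ZX=[K_1c_1,\dots,K_nc_n]
\end{equation}
for some vectors $c_j$. Moreover, if $(\tau_n,W)$ solves the GJBD problem, there are vectors $\hat x_j\in\ker P(\lambda_j)$, a permutation matrix $\Pi$ and a nonsingular $D\in\dtau$ such that $WD=[\hat x_1,\dots,\hat x_n]\Pi$.
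\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $P(\lambda_j)Zx_j=Z^{\HH}P(\lambda_j)x_j=0$, which proves \eqref{eq:par1}. Write $x_j=\sum_a\Theta_ax_j$ and expand $\det X$ by multilinearity. Some term $\det[\Theta_{a_1}x_1,\dots,\Theta_{a_n}x_n]$ is nonzero. The vectors $\hat x_j=\Theta_{a_j}x_j$ lie in $\ker P(\lambda_j)$ because $\Theta_{a_j}\in\sN$. They form a basis of $\C^n$, and each lies in the range of one block projector. Ordering them by blocks gives $\Pi$ and $D$.
\end{proof}

When all the multiplicities are one, $\hat x_j$ is a multiple of $x_j$, and we recover \cite[Theorem 3.1]{ccs}. If the eigenvectors do not span $\C^n$, we obtain a basis from a perturbed pencil instead.

\begin{theorem}\label{thm:cauchy}
Let $E,F\in\cS$, $U\in\C^{n\times k}$ and $V_0,V_1\in\C^{k\times n}$. Put $\widetilde E=E+UV_0$ and $\widetilde F=F+UV_1$.
\begin{enumerate}
\item[(a)] If $\nu(F-\lambda E)\le g$ and $k\ge3g$, then for almost all $U,V_0,V_1$ the matrix $\widetilde E$ is nonsingular and $\widetilde E^{-1}\widetilde F$ has $n$ distinct eigenvalues.
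\item[(b)] Suppose that $\widetilde E$ and $X$ are nonsingular and $\widetilde FX=\widetilde EX\Lambda$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ has distinct entries. Put
\[
\widehat U=(\widetilde EX)^{-1}U,\qquad C=V_1X-V_0X\Lambda,
\]
and define $\Gamma$ by $\Gamma_{rr}=0$ and $\Gamma_{rs}=1/(\lambda_r-\lambda_s)$ for $r\ne s$. Then every $Z\in\sN_{\C}$, and in particular every block projector of every solution, satisfies
\begin{equation}\label{eq:par2}
X^{-1}ZX=\diag(\delta)+\Gamma\circ(\widehat UM-GC)
\end{equation}
for some $\delta\in\C^n$, $M\in\C^{k\times n}$ and $G\in\C^{n\times k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The conclusion says that $\det(\widetilde F-\lambda\widetilde E)$ has degree $n$ and nonzero discriminant. This is the nonvanishing of a polynomial in $U,V_0,V_1$, so one example is enough. Since $\dim\ker E\le g$, there is a matrix $\Delta_0$ of rank at most $g$ with $E+\Delta_0$ nonsingular. For each $\lambda$, the null space of $F-\lambda(E+\Delta_0)$ has dimension at most $2g$. Hence the Frobenius normal form of $T=(E+\Delta_0)^{-1}F$ has at most $2g$ companion blocks. Changing one column of a companion block gives it any prescribed monic characteristic polynomial. So $T+\Delta$ has distinct eigenvalues for some $\Delta$ of rank at most $2g$. Let $\Delta_1=(E+\Delta_0)\Delta$. The matrix $[\Delta_0,\Delta_1]$ has rank at most $3g$, so it can be written as $U[V_0,V_1]$.

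(b) We have $FX-EX\Lambda=-UC$. By Lemma~\ref{lem:basic},
\[
FZX-EZX\Lambda=Z^{\HH}(FX-EX\Lambda)=-Z^{\HH}UC.
\]
Put $\widehat Z=X^{-1}ZX$ and $M=V_1X\widehat Z-V_0X\widehat Z\Lambda$. The left-hand side also equals
\[
\widetilde FX\widehat Z-\widetilde EX\widehat Z\Lambda-UM
=\widetilde EX(\Lambda\widehat Z-\widehat Z\Lambda)-UM.
\]
With $G=(\widetilde EX)^{-1}Z^{\HH}U$ we obtain $\Lambda\widehat Z-\widehat Z\Lambda=\widehat UM-GC$. This determines the off-diagonal entries of $\widehat Z$ as in \eqref{eq:par2}.
\end{proof}

\begin{remark}
The matrices $\Gamma$, $\widehat U$ and $C$ are known once the eigenproblem is solved. Thus \eqref{eq:par2} is \emph{linear} in the $(2k+1)n$ unknowns $\delta,M,G$, although the perturbation destroys the block structure of the pencil. For $k=0$ it says that the block projectors are diagonal in the basis $X$, which is again the conclusion that $X\Pi$ is a diagonalizer.
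\end{remark}

\subsection{On the largest number of blocks}\label{sub:max}

Without uniqueness, splitting along one random element of $\sN$ may give too few blocks (Example~\ref{eg:indef}). We show that five more elements always repair this.

Let $\cA$ be reduced. Let $\sB$ consist of the matrices $x\in\F^{n\times n}$ for which some $x^\sharp\in\F^{n\times n}$ satisfies $(x^\sharp)^{\HH}B=Bx$ for all $B\in\cS$. Since $\cA$ is reduced and $\cS$ is closed under conjugate transposition, $x^\sharp$ is unique, $x^{\sharp\sharp}=x$ and $(xy)^\sharp=y^\sharp x^\sharp$. So $\sB$ is a real algebra with involution, and $\sN$ is its set of self-adjoint elements. Define
\[
\varphi(x)=\frac1{2n}\re(\tr x+\tr x^\sharp),\qquad
\sR=\{x\in\sB\mid\varphi(xy)=0\ \text{for all }y\in\sB\}.
\]
Then $\varphi(I)=1$, $\varphi(xy)=\varphi(yx)$ and $\varphi(x^\sharp)=\varphi(x)$, so $\sR$ is a proper $\sharp$-invariant ideal. If $x\in\sR$, all positive powers of $\diag(x,\bar x,x^\sharp,\overline{x^\sharp})$ have trace zero, so $x$ is nilpotent. Conversely, $\varphi$ vanishes on nilpotent elements, so $\sR$ contains every nilpotent ideal. Hence $\sQ=\sB/\sR$ is semisimple, and it inherits $\sharp$ and $\varphi$. These objects are used only in the proofs of the following two lemmas. On $\sN$ we simply have $\varphi(Y)=\re\tr Y/n$.

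\begin{lemma}\label{lem:count}
Let $\cA$ be reduced. A diagonalizer whose block sets are all indecomposable solves the GJBD problem.
\end{lemma}

\begin{proof}
Write $\sQ=\bigoplus_\alpha\sQ_\alpha$ as the sum of its minimal nonzero $\sharp$-invariant ideals. Their identity elements $c_\alpha$ are central and self-adjoint. Let $r_\alpha$ be the least value of $\dim_{\R}\sQ f$ over the nonzero self-adjoint idempotents $f\in\sQ_\alpha$. The block projectors of any diagonalizer have nonzero images $f_1,\dots,f_t$ in $\sQ$, and $\sQ_\alpha=\bigoplus_a\sQ c_\alpha f_a$. Therefore
\[
t\le\sum_\alpha\frac{\dim\sQ_\alpha}{r_\alpha}.
\]
Equality holds if every $f_a$ lies in a single $\sQ_\alpha$ and has $\dim\sQ f_a=r_\alpha$. We verify this for the image $e$ of the projector $\Theta$ of an indecomposable block.

A self-adjoint element of $e\sQ e$ lifts to a matrix in $\Theta\sN\Theta$. On the range of $\Theta$ this matrix has spectrum $\{\lambda,\bar\lambda\}$ for some $\lambda$, since otherwise we could split the block along it. So every self-adjoint element of $e\sQ e$ is nilpotent or invertible in $e\sQ e$. Applied to $c_\alpha e$, this shows that $e$ lies in a single $\sQ_\alpha$.

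Let $f\in\sQ_\alpha$ be a nonzero self-adjoint idempotent. Then $\sQ f\sQ=\sQ_\alpha$, so $e$ is a sum of terms $xfy^\sharp$ with $x,y\in e\sQ$. As $\varphi(e)>0$, the symmetric bilinear form $\varphi(xfy^\sharp)$ on $e\sQ$ is not zero. Choose $x\in e\sQ$ with $\varphi(xfx^\sharp)\ne0$. The self-adjoint element $xfx^\sharp\in e\sQ e$ is not nilpotent, so it is invertible in $e\sQ e$. Hence $\sQ e=\sQ xfx^\sharp\subset\sQ fx^\sharp$, and $\dim\sQ e\le\dim\sQ f$. Thus $\dim\sQ e=r_\alpha$.
\end{proof}

The proof of the next lemma uses Clifford relations and a product of four generators, a familiar device in the theory of special Jordan algebras.

\begin{lemma}\label{lem:five}
Let $\cA$ be reduced. Suppose that every element of $\sN$ has at most two distinct eigenvalues, and that some element has a nonreal eigenvalue. On $\sN_0=\{Y\in\sN\mid\varphi(Y)=0\}$ consider the quadratic form $q(Y)=\varphi(Y^2)$.
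\begin{enumerate}
\item[(a)] If $q$ takes no positive value, then $\cA$ is indecomposable. If $q(Y)>0$, then $Y$ has two distinct real eigenvalues, and splitting along $Y$ gives two indecomposable blocks.
\item[(b)] The rank of $q$ is at most five.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Theta\ne I$ is a block projector, then $q(\Theta-\varphi(\Theta)I)=\varphi(\Theta)(1-\varphi(\Theta))>0$. Now let $Y\in\sN_0$. By Lemma~\ref{lem:basic}(c), its spectrum consists of two distinct real numbers or has the form $\{\lambda,\bar\lambda\}$. In the second case $\re\lambda=\varphi(Y)=0$, so $q(Y)\le0$. Finally, no diagonalizer has three or more blocks, since a real combination of its projectors would have three distinct eigenvalues.

(b) The elements of $\sN_0$ with a nonreal eigenvalue form a nonempty open subset of $\sN_0$. Their eigenvalues are purely imaginary, so they satisfy $\varphi(Y^3)=0$. This polynomial identity therefore holds on all of $\sN_0$. Differentiating it gives $\varphi(Y^2Y')=0$ for $Y,Y'\in\sN_0$.

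Put $D=Y^2-q(Y)I$. Then $\varphi(Dy)=0$ for $y\in\sN_0$ and for $y=I$, hence for all self-adjoint $y$. If $y^\sharp=-y$, then $\varphi(Dy)=\varphi((Dy)^\sharp)=-\varphi(Dy)$, so again $\varphi(Dy)=0$. Thus $D\in\sR$. By polarization,
\begin{equation}\label{eq:cliff}
YY'+Y'Y=2\varphi(YY')I\quad\text{in }\sQ,\qquad Y,Y'\in\sN_0.
\end{equation}

If $q$ had rank at least six, there would be $Y_1,\dots,Y_6\in\sN_0$ with $q(Y_j)=\pm1$ and $\varphi(Y_iY_j)=0$ for $i\ne j$. In $\sQ$ they are invertible and anticommute. The product $T=Y_1Y_2Y_3Y_4$ is then self-adjoint in $\sQ$, and $\varphi(T)=\varphi(Y_2Y_3Y_4Y_1)=-\varphi(T)$. So $T$ is the image of an element of $\sN_0$. It commutes with $Y_5$ and $Y_6$, and \eqref{eq:cliff} shows that $TY_5$ and $TY_6$ are real scalars in $\sQ$. Hence $Y_5$ and $Y_6$ are both real multiples of $T^{-1}$, and they commute. Two invertible elements of $\sQ$ cannot both commute and anticommute.
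\end{proof}

\begin{theorem}\label{thm:six}
Let $\cA\subset\F^{n\times n}$ be arbitrary. Let $Z_0,\dots,Z_5$ be independent random elements of $\sN$, each having a density on this space. With probability one, a solution over $\F$ of the GJBD problem can be computed from $\cA$ and $Z_0,\dots,Z_5$ in $\mathcal O(pn^3)$ operations.
\end{theorem}

\begin{proof}
We repeatedly use that a surjective linear image of a random vector with a density has a density.

First, we pass to a reduced set. Let the common null space of $\cS$ have dimension $\kappa$. If $\kappa=n$, the problem is trivial. Otherwise a congruence over $\F$, found in $\mathcal O(pn^3)$ operations, brings each $A_i$ to the form $\diag(A_i',0_\kappa)$ with $\cA'$ reduced. In this basis $\sN$ consists of the matrices $\bsmat Z'&0\\ *&*\esmat$ with $Z'\in\sN(\cA')$. Consider the block projectors of any diagonalizer of $\cA$. Each has a nonzero $(1,1)$ block or a nonzero $(2,2)$ block. The nonzero $(1,1)$ blocks are the projectors of a diagonalizer of $\cA'$, and at most $\kappa$ of the $(2,2)$ blocks are nonzero. So a solution for $\cA'$, followed by $\kappa$ blocks of order one, is a solution for $\cA$. We replace each $Z_j$ by its $(1,1)$ block and assume from now on that $\cA$ is reduced.

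Second, we split along $Z_0$. The number of distinct eigenvalues of $Z$ is the rank of the Hankel matrix $[\tr Z^{i+j}]_{i,j=0}^{n-1}$. With probability one, $Z_0$ therefore attains the maximum of this number on $\sN$. Split along $Z_0$ with the classes $\{\lambda,\bar\lambda\}$, and let $\cA_a$ be the resulting block sets. No $Y\in\sN(\cA_a)$ has more distinct eigenvalues than the $a$th block of $Z_0$. Otherwise, replacing that block by $Y+cI$ with a large real $c$ would contradict maximality, by Lemma~\ref{lem:basic}(b). It follows that a block belonging to a real $\lambda$ is indecomposable, and that every other block satisfies the assumptions of Lemma~\ref{lem:five}.

Third, consider a block of the latter kind. Take the corresponding diagonal blocks of $Z_1,\dots,Z_5$ in the new basis, and subtract real multiples of the identity to obtain $Y_1,\dots,Y_5\in\sN_0(\cA_a)$. Given $Z_0$, these are independent and have densities on $\sN_0(\cA_a)$. By Lemma~\ref{lem:five}(b), with probability one they span this space modulo the null space of $q$. Thus $q$ takes a positive value if and only if the real symmetric $5$-by-$5$ matrix $[\varphi(Y_iY_j)]$ has a positive eigenvalue. If it has one, with real eigenvector $\xi$, we split the block along $\sum_j\xi_jY_j$.

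By Lemma~\ref{lem:five}(a) all blocks are now indecomposable, and Lemma~\ref{lem:count} shows that their number is maximal. Splitting along a matrix of order $m$ costs $\mathcal O(m^3)$ operations, through a reordered Schur form and triangular Sylvester equations \cite[Section 7.6]{gvl}. Real Schur forms are used when $\F=\R$. So the second and third steps cost $\mathcal O(n^3)$ in total.
\end{proof}

\subsection{On the dependence on $g$}\label{sub:syl}

It is natural to ask whether the cost can be made cubic for all $g$. This is at least as hard as solving
\begin{equation}\label{eq:syl}
\sum_{a=1}^mL_aXR_a=C,\qquad L_a,R_a,C\in\F^{n\times n},
\end{equation}
in cubic time. For $m\ge3$ we know of no such direct method for general coefficients; see \cite{simoncini}. The reduction uses Roth's block triangular construction \cite{roth}.

\begin{theorem}\label{thm:syl}
Fix $m$, and suppose that the operator on the left of \eqref{eq:syl} is invertible. There is an explicit set of $m+1$ matrices of order $(m+3)n$ such that $X$ can be computed from any solution of its GJBD problem in $\mathcal O(n^3)$ operations.
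\end{theorem}

\begin{proof}
Let $J_0=[R_1^{\T},\dots,R_m^{\T}]^{\T}$, and let $J_1,\dots,J_m$ be the block columns of $I_{mn}$. Put $L_0=0$, $C_0=C$, and $C_a=0$ for $a\ge1$. Define
\[
B_a=\begin{bmatrix}L_a&C_a\\0&J_a\end{bmatrix},\qquad
A_a=\begin{bmatrix}0&B_a\\0&0\end{bmatrix},\qquad a=0,\dots,m.
\]
Invertibility implies that $J_0$ has full column rank, and that the $L_a$ have no common left or right null vector. Hence the $B_a$ have none either. Comparing blocks in \eqref{eq:N} shows that $\sN$ consists of the matrices $\diag(S_1^{\HH},S_2)$ with $S_1B_a=B_aS_2$ for all $a$.

Let $Y=[L_1X,\dots,L_mX]$, $Q_1=\bsmat I&Y\\0&I\esmat$ and $Q_2=\bsmat I&X\\0&I\esmat$. By \eqref{eq:syl}, $B_a=Q_1\diag(L_a,J_a)Q_2^{-1}$. The off-diagonal blocks of $Q_1^{-1}S_1Q_1$ and $Q_2^{-1}S_2Q_2$ satisfy equations of the form
\[
Y'J_a=L_aX',\qquad Y''L_a=J_aX'',\qquad a=0,\dots,m.
\]
The first family gives $Y'=[L_1X',\dots,L_mX']$ and $\sum_aL_aX'R_a=0$, so $X'=0$ and $Y'=0$. In the second family, $a=0$ gives $X''=0$, and then $Y''=0$. Therefore the idempotent $\Theta\in\sN$ given by $S_j=Q_j\diag(0,I)Q_j^{-1}$, $j=1,2$, commutes with all of $\sN$.

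Let $W=[W_1,\dots,W_t]$ be a solution. Each $\Theta\Theta_b$ is an idempotent in $\sN$, and by maximality it equals $0$ or $\Theta_b$. So the columns of $W_b$ lie in the kernel of $\Theta$ or in its range. In the first case the last $n$ rows of $W_b$ vanish. In the second case its last $2n$ rows have the form $\bsmat XV_b\\V_b\esmat$. Collecting the blocks whose last $n$ rows are not zero, we obtain matrices $XV$ and $V$, where $V$ has rank $n$ because $W$ is nonsingular. They determine $X$.
\end{proof}

\section{Numerical method}\label{sec:method}

The method of Theorem~\ref{thm:main} has three stages.
\begin{description}
\item[Stage 1 -- parametrization.] Find a nonsingular $X$ and a real-linear map $Y:\R^d\to\C^{n\times n}$ such that every $Z\in\sN_{\C}$ satisfies $ZX=Y(z)$ for some $z$.
\item[Stage 2 -- sampling.] Draw six random elements of $\sN$.
\item[Stage 3 -- splitting.] Apply Theorem~\ref{thm:six}.
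\end{description}

\subsection{Stage 1}

In case (ii) of Theorem~\ref{thm:main} we use \eqref{eq:par1}, where $z$ lists the real and imaginary parts of the $c_j$. Here we put $k=h$.

In case (i) we draw $E,F\in\cS$ with complex Gaussian coefficients. For $k=k_0,2k_0,4k_0,\dots$ we draw complex Gaussian $U,V_0,V_1$, and we stop when $\widetilde E$ is nonsingular and $\widetilde E^{-1}\widetilde F$ has distinct eigenvalues. The starting value $k_0\le n$ is specified below. By Lemma~\ref{lem:pencil} and Theorem~\ref{thm:cauchy}(a), with probability one we stop with $k\le\max\{k_0,6g\}$. Each trial costs $\mathcal O(n^3)$ operations. We put $Y(z)=X\Phi(z)$, where $\Phi(z)$ is the right-hand side of \eqref{eq:par2} and $z$ lists the real and imaginary parts of $\delta,M,G$.

In both cases $d=\mathcal O(nk)$.

\subsection{Stage 2}

Define
\[
R_i(z)=Y(z)^{\HH}A_iX-X^{\HH}A_iY(z),\qquad
\sK=\{z\in\R^d\mid R_i(z)=0,\ i=0,\dots,p\}.
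\]
The map $z\mapsto Y(z)X^{-1}$ sends $\sK$ onto $\sN_{\C}$. If $\F=\R$, then $\sN_{\C}$ is closed under entrywise conjugation, so taking real parts maps $\sN_{\C}$ onto $\sN$. It is therefore enough to draw six independent Gaussian vectors in $\sK$. We give two ways to do this.

\medskip

\noindent\emph{Random combinations of the equations.}
Form $d$ equations
\begin{equation}\label{eq:sketch}
\re\Bigl(u^{\HH}\sum_{i=0}^p\gamma_iR_i(z)\,v\Bigr)=0,
\end{equation}
each with its own complex Gaussian vectors $u,v,\gamma$. For a fixed $z\notin\sK$, the left-hand side is a nonzero real polynomial in these vectors. With probability one, each new equation therefore lowers the dimension of the solution space until that space equals $\sK$. So the $d$ equations define $\sK$.

To form them, write \eqref{eq:sketch} as $\re(a^{\HH}Y(z)u-b^{\HH}Y(z)v)=0$, where $a=\sum_i\gamma_iA_iXv$ and $b=\sum_i\bar\gamma_iA_i^{\HH}Xu$. The $d$ pairs $(a,b)$ cost $\mathcal O(pkn^\omega)$ operations in total. For \eqref{eq:par1}, the coefficients of $b^{\HH}Y(z)v$ are read off from $[K_1,\dots,K_n]^{\HH}b$. For \eqref{eq:par2}, put $w=\overline{X^{\HH}b}$. Then
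\[
b^{\HH}Y(z)v=\sum_r\delta_rw_rv_r
+\sum_{j,s}M_{js}v_s\bigl[\Gamma^{\T}(w\circ\widehat U(:,j))\bigr]_s
-\sum_{r,j}G_{rj}w_r\bigl[\Gamma(C(j,:)^{\T}\circ v)\bigr]_r .
\]
This requires the products of $\Gamma$ and $\Gamma^{\T}$ with $\mathcal O(k)$ vectors per equation. The term $a^{\HH}Y(z)u$ is treated in the same way. In either case, treating all equations together, the coefficient matrix is formed in $\mathcal O(k^2n^\omega)$ further operations. A basis of its null space costs $\mathcal O(d^\omega)$ operations \cite{imh}, and we take Gaussian combinations of this basis. Together with the $\mathcal O(n^3)$ operations needed to form the six matrices, the cost is
\begin{equation}\label{eq:dense}
\mathcal O\bigl(n^3+pkn^\omega+(nk)^\omega\bigr).
\end{equation}

\medskip

\noindent\emph{Random selection of the equations.}
This variant uses only ordinary matrix multiplication. The real and imaginary parts of the entries of the $R_i(z)$ are $N=2(p+1)n^2$ linear forms on $\R^d$. We maintain a list $S$ of selected forms, initially empty, and repeat the following round.

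\smallskip
\noindent Step 1. Project a standard Gaussian vector orthogonally onto the common null space of $S$, and call the result $z$.

\noindent Step 2. Compute all $R_i(z)$, and let $\mathcal V$ be the set of forms that do not vanish at $z$. If $\mathcal V$ is empty, stop. Otherwise add to $S$ a total of $2d$ forms drawn independently and uniformly from $\mathcal V$.

\smallskip
With probability one, $\mathcal V$ is exactly the set of forms outside the span of $S$. On termination the null space of $S$ is therefore $\sK$, and six further projections give the required vectors.

\begin{lemma}\label{lem:rounds}
The number $\rho$ of rounds satisfies $\mathbb E\rho=\mathcal O(\ell)$ and $\mathbb E\rho^2=\mathcal O(\ell^2)$.
\end{lemma}

\begin{proof}
Consider $2d+1$ independent draws from $\mathcal V$. Let $\pi_j$ be the probability that the $j$th draw lies outside the span of $S$ and the earlier draws. The $\pi_j$ are nonincreasing. Their sum is the expected increase in rank, which is at most $d$. Hence $\pi_{2d+1}<1/2$. The expected size of the next set $\mathcal V$ is $\pi_{2d+1}|\mathcal V|$. Thus $\Pr(\rho>r+1)\le N2^{-r}$, and $\log N=\mathcal O(\ell)$.
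\end{proof}

Step 2 costs $\mathcal O(pn^3)$ operations. For Step 1, regard $S$ as a matrix with at most $2d\rho$ rows, and let $w$ be the Gaussian vector. The conjugate gradient method for $S^{\T}Sy=S^{\T}Sw$, started at zero, terminates within $d$ steps at a solution $y$ in the range of $S^{\T}$. Then $z=w-y$. By the transposition principle \cite[Chapter 13]{bcs}, a product with $S^{\T}$ has the same order of cost as a product with $S$. It remains to bound the latter.

For \eqref{eq:par2}, we compute $\widehat A_i=X^{\HH}A_iX$ once, so that $R_i(z)=\Phi(z)^{\HH}\widehat A_i-\widehat A_i\Phi(z)$. Forming $\Phi(z)$ costs $\mathcal O(n^2k)$ operations, after which each selected entry costs $\mathcal O(n)$. A product with $S$ thus costs $\mathcal O(n^2k\rho)$, and all the rounds together cost
\begin{equation}\label{eq:sparse1}
\mathcal O(pn^3\rho+n^3k^2\rho^2).
\end{equation}

For \eqref{eq:par1}, we compute $A_iX$ and $A_i^{\HH}X$ once. The $(r,s)$ entry of $R_i(z)$ is
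\[
c_r^{\HH}(K_r^{\HH}A_ix_s)-(x_r^{\HH}A_iK_s)c_s .
\]
Its $\mathcal O(h)$ coefficients are computed in $\mathcal O(nh)$ operations when it is selected. A product with $S$ then costs $\mathcal O(nh^2\rho)$, and all the rounds together cost
\begin{equation}\label{eq:sparse2}
\mathcal O(pn^3\rho+n^2h^3\rho^2).
\end{equation}

\subsection{Stage 3 and the total cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability one, the first two stages produce six elements of $\sN$ which, given the earlier random choices, are independent and have densities on $\sN$. By Theorem~\ref{thm:six}, Stage 3 returns a solution in $\mathcal O(pn^3)$ operations. Part (ii) follows from \eqref{eq:dense} with $k=h$, and from \eqref{eq:sparse2} and Lemma~\ref{lem:rounds}.

For the first bound of part (i), take $k_0=\lceil n^{3/\omega-1}\rceil$. A trial of Stage 1 with rank $k'\ge k_0$ costs $\mathcal O(n^3)=\mathcal O((nk')^\omega)$, so all the trials cost $\mathcal O((nk)^\omega)$. Since $\omega+3/\omega\le4$, we have $pk_0n^\omega+(nk_0)^\omega=\mathcal O(pn^3)$. Now \eqref{eq:dense} and $k\le\max\{k_0,6g\}$ give \eqref{eq:cost1}.

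For the variant, take $k_0=1$. The trials cost $\mathcal O(n^3\log(2g))$ and $k\le6g$. The bound follows from \eqref{eq:sparse1} and Lemma~\ref{lem:rounds}.
\end{proof}

\section{Examples}\label{sec:eg}

Like \eqref{eq:iso}, the following examples can be checked by hand.

\begin{example}[Too few eigenvectors]
Let $J_m$ be the reversal matrix and $N_m$ the nilpotent Jordan block of order $m$. For distinct real numbers $\mu_1,\dots,\mu_t$, let
\[
A_0=\bigoplus_{a=1}^tJ_{n_a}(N_{n_a}+\mu_aI),\qquad A_1=\bigoplus_{a=1}^tJ_{n_a}.
\]
The pencil $A_0+\lambda A_1$ has only $t$ linearly independent eigenvectors, but it has $\nu=1$. Hence $g=1$. This remains true after adding any further matrices to the set and applying any congruence. Theorem~\ref{thm:main}(i) then gives the cost $\mathcal O(pn^3)$.
\end{example}

\begin{example}[A singular polynomial]
For $a\in\C^3$, let $[a]$ be the skew-symmetric matrix of the map $x\mapsto a\times x$. Let $A_i=\diag([a_i],[b_i])$ for $i=0,1,2$, where $\{a_i\}$ and $\{b_i\}$ are bases of $\R^3$. Every matrix in $\cS$ has a null space of dimension at least two, so the theorem of \cite{ccs} does not apply. Since $\dim\ker P_{\cA}(\lambda)=2$ for every $\lambda$, including $\infty$, we have $g=2$.
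\end{example}

\begin{example}[One random element is not enough]\label{eg:indef}
Let $A_0=A_1=\diag(1,-1)$. Then $\sN$ consists of the matrices $\bsmat a&b\\-\bar b&c\esmat$ with $a,c\in\R$ and $b\in\F$. Such a matrix has nonreal eigenvalues on the open set $|a-c|<2|b|$. Splitting along it then leaves one block, whereas the solution has two. On $\sN_0$ we have $c=-a$ and $q=a^2-|b|^2$. The third step in the proof of Theorem~\ref{thm:six} finds a positive value of $q$ and recovers two blocks.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have shown that the eigenvector approach to the exact GJBD problem needs no hypothesis on the matrix set. A low rank perturbation of a random pencil supplies an eigenvector basis, the block projectors have $\mathcal O(ng)$ linear parameters in this basis, and six random elements of $\sN$ determine a real or complex diagonalizer with the largest number of blocks. With fast matrix multiplication, the cost is cubic in $n$ for geometric multiplicities up to $n^{1/4}$.

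All the results concern exact data and exact arithmetic. We have not analysed rounding errors or tested the method numerically, and we do not improve the bound for the approximate problem in \cite[Theorem 3.3]{ccs}. A perturbation analysis of \eqref{eq:par2} would be the next step.

\end{document}
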